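\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\newcommand{\rec}{\operatorname{rec}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\zb}{\overline{z}}
\newcommand{\wb}{\overline{w}}
\newcommand{\qb}{\overline{q}}
\newcommand{\gb}{\overline{g}}
\newcommand{\zetab}{\overline{\zeta}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Short Proof of Infeasibility Detection for the Extrapolated Proportional-Integral Projected Gradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A conic optimization problem can be primal infeasible, dual infeasible, or both. Yu, Elango, A\c{c}\i kme\c{s}e, and Topcu showed that the differences between consecutive iterates of their extrapolated proportional-integral projected gradient method (xPIPG) converge. A nonzero limit certifies infeasibility, and a zero limit makes the optimality residuals vanish asymptotically. We give a short proof of this theorem, with the same hypotheses and the same exact identities. Each iterate satisfies the optimality conditions of a problem with perturbed data, and both certificates follow from one chain of three inequalities that begins and ends at zero. The only facts we take from convex analysis are the normal-cone property of projections and the bipolar theorem.
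\end{abstract}

\section{Introduction}

\IEEEPARstart{A}{conic} optimization problem with a convex quadratic cost has the form
\begin{equation}\label{opt}
\begin{array}{ll}
\underset{z}{\mbox{minimize}} & \frac12 z^\top Pz+q^\top z\\
\mbox{subject to} & Hz-g\in\K,\quad z\in\D.
\end{array}
\end{equation}
Its data are a symmetric positive semidefinite matrix $P\in\R^{n\times n}$, a matrix $H\in\R^{m\times n}$, vectors $q\in\R^n$ and $g\in\R^m$, a closed convex set $\D\subseteq\R^n$, and a closed convex cone $\K\subseteq\R^m$.

When problem~\eqref{opt} has no solution, one would like a solver to return evidence of this. A \emph{certificate of primal infeasibility} is a vector $\wb$ with
\begin{equation}\label{primal}
\inf_{z\in\D}\ip{Hz-g}{\wb}>\sup_{y\in\K}\ip{y}{\wb}.
\end{equation}
It shows that no point meets the constraints. A \emph{certificate of dual infeasibility} is a vector $\zb$ with
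\begin{equation}\label{dual}
\D+\zb\subseteq\D,\quad H\zb\in\K,\quad P\zb=0,\quad \ip{q}{\zb}<0.
\end{equation}
From any feasible point, moving along $\zb$ preserves feasibility and drives the cost to $-\infty$.

Banjac, Goulart, Stellato, and Boyd showed that the iterate differences of Douglas--Rachford splitting converge to such certificates \cite{bgsb}. Banjac and Lygeros extended this to general closed convex sets and also treated the proximal point method \cite{bl}. Both methods generally solve a linear system or an optimization subproblem at each iteration.

Similar results hold for methods that need only projections and matrix--vector products. They were obtained for the primal-dual hybrid gradient method (PDHG) on linear programs \cite{adhl}, and for the proportional-integral projected gradient method on problem~\eqref{opt} \cite{yt}. Yu, Elango, A\c{c}\i kme\c{s}e, and Topcu then treated the extrapolated method xPIPG \cite[Thm.~1]{xpipg}. Their proof rests on the theorems of Pazy \cite{pazy} and of Baillon, Bruck, and Reich \cite{bbr}, on limit formulas for projections of divergent sequences \cite[Prop.~3.2]{bl}, and on Moreau's decomposition. Another line of work obtains certificates by identifying the range of a displacement operator \cite{banjac,jmv}.

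We prove the theorem of \cite{xpipg} without invoking any of these tools. We regard the $j$-th iterate as an exact primal-dual solution of \eqref{opt} with $(q,g)$ replaced by a pair $(q^j,g^j)$, and we prove that these pairs converge. Complementary slackness then removes the product of the primal and dual iterates from the optimality conditions. What remains can be divided by $j$ and passed to the limit term by term. Section~\ref{sec:compare} compares this argument with earlier ones and identifies the ideas it borrows.

\section{Notation and preliminaries}

We write $\ip{\cdot}{\cdot}$ and $\norm{\cdot}$ for the Euclidean inner product and norm, $\norm{H}$ for the spectral norm of a matrix, and $(z,w)$ for the vector obtained by stacking $z$ and $w$. A symmetric positive definite matrix $M$ defines the inner product $\ip{a}{b}_M\coloneqq\ip{a}{Mb}$, with norm $\norm{\cdot}_M$. For a nonempty closed convex set $\D$, the point of $\D$ nearest to $x$ is $\pi_\D[x]$, and its distance from $x$ is $d(x\,|\,\D)$. The normal cone at $z\in\D$, the recession cone, and the polar of a nonempty closed convex cone $\K$ are
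\begin{align*}
N_\D(z)&\coloneqq\{y \mid \ip{y}{z'-z}\le0\ \text{for all } z'\in\D\},\\
\rec\D&\coloneqq\{y\mid z+y\in\D\ \text{for all } z\in\D\},\\
\K^\circ&\coloneqq\{w\mid \ip{w}{y}\le 0\ \text{for all } y\in\K\}.
\end{align*}

We use two textbook facts, namely the projection property \cite[Thm.~3.16]{bc}
\begin{equation}\label{proj}
x-\pi_\D[x]\in N_\D(\pi_\D[x])
\end{equation}
and the bipolar theorem $(\K^\circ)^\circ=\K$ \cite[Thm.~14.1]{rock}. The latter gives complementary slackness:
\begin{equation}\label{slack}
w\in\K^\circ,\ \ y\in N_{\K^\circ}(w)\quad\Longrightarrow\quad \ip{y}{w}=0,\ \ y\in\K.
\end{equation}
Indeed, the test points $0$ and $2w$ give $\ip{y}{w}=0$, and the definition of $N_{\K^\circ}(w)$ then says that $y\in(\K^\circ)^\circ$.

The next lemma supplies the limits. It is a known result on averaged iterations \cite{pazy,bbr}, stated for a single sequence in the manner of \cite{rouhani}. We include a direct proof.

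\begin{lemma}\label{lem:limit}
Let $M\in\R^{p\times p}$ be symmetric positive definite and let $\kappa>0$. Let $\zeta^1,\zeta^2,\ldots\in\R^p$ and $\delta^j\coloneqq\zeta^{j+1}-\zeta^j$ satisfy
\begin{equation}\label{avg}
\norm{\zeta^{i+1}-\zeta^{j+1}}_M^2+\kappa\norm{\delta^i-\delta^j}_M^2\le\norm{\zeta^i-\zeta^j}_M^2\quad\text{for all } i,j\ge1.
\end{equation}
Then $\delta^j$ and $\zeta^j/j$ converge to a common limit.
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:limit}.
\end{proof}

\section{Infeasibility detection by xPIPG}

Starting from any $\xi^1\in\R^n$ and $\eta^1\in\R^m$, xPIPG \cite[Alg.~1]{xpipg} performs the following updates for $j=1,2,\ldots$:
\begin{subequations}\label{alg}
\begin{align}
z^{j+1}&=\pi_\D[\xi^j-\alpha(P\xi^j+q+H^\top\eta^j)],\label{alg:z}\\
w^{j+1}&=\pi_{\K^\circ}[\eta^j+\beta(H(2z^{j+1}-\xi^j)-g)],\label{alg:w}\\
(\xi^{j+1},\eta^{j+1})&=(1-\rho)(\xi^j,\eta^j)+\rho\,(z^{j+1},w^{j+1}).\label{alg:x}
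\end{align}
\end{subequations}
Our hypotheses are those of \cite{xpipg}, where nonemptiness is implicit in the use of projections.

\begin{assumption}\label{asp}
The set $\D$ and the cone $\K$ are nonempty, closed, and convex, and $P=P^\top\succeq0$. The step sizes satisfy $\alpha,\beta>0$, $\alpha(\norm{P}+\beta\norm{H}^2)<1$, and $0<\rho<2$.
\end{assumption}

Set
\[
\zeta^j\coloneqq(\xi^j,\eta^j),\qquad \delta^j\coloneqq\zeta^{j+1}-\zeta^j,\qquad
M\coloneqq\begin{bmatrix}\frac1\alpha I-P&-H^\top\\-H&\frac1\beta I\end{bmatrix}.
\]
Under Assumption~\ref{asp}, the Schur complement $\frac1\alpha I-P-\beta H^\top H$ is positive definite, and hence so is $M$. We rewrite \eqref{alg:x}, and define the \emph{perturbed data}, as follows:
\begin{equation}\label{data}
(z^{j+1},w^{j+1})=\zeta^j+\tfrac1\rho\delta^j,\qquad
(q^{j+1},g^{j+1})\coloneqq(q,g)+\tfrac1\rho M\delta^j.
\end{equation}
The next lemma says that each iterate satisfies the optimality conditions for its perturbed data, and that Lemma~\ref{lem:limit} applies.

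\begin{lemma}\label{lem:kkt}
Under Assumption~\ref{asp}, for every $j\ge2$ we have $z^j\in\D$, $w^j\in\K^\circ$, and
\begin{equation}\label{kkt}
-Pz^j-q^j-H^\top w^j\in N_\D(z^j),\qquad Hz^j-g^j\in N_{\K^\circ}(w^j).
\end{equation}
Moreover, \eqref{avg} holds with $\kappa=\frac2\rho-1>0$.
\end{lemma}
\begin{proof}
The proof is in Appendix~\ref{app:kkt}.
\end{proof}

\begin{remark}
Lemma~\ref{lem:kkt} is the familiar reading of a primal-dual method as a proximal point method in a weighted norm, due for PDHG to He and Yuan \cite{hy}. The matrix $M$ and inequality \eqref{avg} also appear in \cite[Lem.~2]{xpipg}.
\end{remark}

We can now state the theorem of Yu, Elango, A\c{c}\i kme\c{s}e, and Topcu \cite[Thm.~1]{xpipg}.

\begin{theorem}\label{thm}
Under Assumption~\ref{asp}, the iterates \eqref{alg} satisfy
\begin{equation}\label{limits}
z^j-z^{j-1}\to\zb,\qquad w^j-w^{j-1}\to\wb
\end{equation}
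for some $\zb\in\rec\D$ and $\wb\in\K^\circ$. These limits obey
\begin{subequations}
\begin{align}
&\inf_{z\in\D}\ip{Hz-g}{\wb}=\sup_{y\in\K}\ip{y}{\wb}+\tfrac1{\rho\beta}\norm{\wb}^2,\label{cert:p}\\
&H\zb\in\K,\qquad P\zb=0,\qquad\ip{q}{\zb}=-\tfrac1{\rho\alpha}\norm{\zb}^2.\label{cert:d}
\end{align}
\end{subequations}
If $\zb=0$ and $\wb=0$, then in addition
\begin{equation}\label{resid}
d(Hz^j-g\,|\,N_{\K^\circ}(w^j))\to0,\qquad d(-Pz^j-q-H^\top w^j\,|\,N_\D(z^j))\to0.
\end{equation}
\end{theorem}
\begin{proof}
The proof is in Appendix~\ref{app:thm}.
\end{proof}

Thus a nonzero $\wb$ satisfies \eqref{primal}, a nonzero $\zb$ satisfies \eqref{dual}, and the two cases may occur together. If neither occurs, the residuals of the optimality conditions of \eqref{opt} tend to zero.

\section{Comparison with existing proofs}\label{sec:compare}

The closest argument is that of \cite{xpipg}, which follows the pattern of \cite{bgsb,bl}. After quoting the convergence of the differences, it applies \cite[Prop.~3.2]{bl} to both projections. This yields seven displayed relations involving recession cones, their polars, and support functions. Moreau's decomposition then gives two orthogonality relations. Finally, it proves one inequality for each certificate, and reverses their sum by a separate three-step computation.

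We keep the idea, due to \cite{bgsb,bl}, of forcing equalities by opposing inequalities. The two outer inequalities in our chain \eqref{chain} correspond to the two one-sided bounds in those papers and in \cite{xpipg}. The saving lies in the rest. The cone memberships and the orthogonality of $H\zb$ and $\wb$ come from rescaling the iterates. The single inequality \eqref{key} gives $P\zb=0$ when divided by $j^2$, and gives the whole reverse estimate when divided by $j$. In the second limit we hold the test point fixed, a device that goes back to Minty \cite{minty} and also occurs inside the proof of \cite[Prop.~3.2]{bl}. We never evaluate the limit of a projection or of a support function.

\begin{remark}
Avoiding such limits has a further benefit. In its arXiv version, \cite[Prop.~3.2(iv)]{bl} asserts the following: if $s^j/j$ converges, $p^j=\pi_\D[s^j]$, and $r^j=s^j-p^j$, then $\ip{p^j}{r^j}/j\to\sup_{z\in\D}\ip{z}{\overline r}$, where $\overline r=\lim r^j/j$. For general sequences this fails. Take $\D=\{(a,b)\in\R^2\mid b\ge a^2\}$, $t=j^{1/3}$, $p^j=(t,t^2)$, and $r^j=(2t^2,-t)\in N_\D(p^j)$. Then $s^j/j\to0$ and $\overline r=0$, but $\ip{p^j}{r^j}/j=1$. The lower bound on the limit inferior remains valid, and this half suffices for the argument of \cite{xpipg}.
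\end{remark}

The other known route first characterizes the limit as the minimum-norm point in the closure of the range of a displacement operator. Banjac follows it for Douglas--Rachford splitting \cite{banjac}. Jiang, Moursi, and Vavasis follow it for PDHG with a proximal step on the cost \cite{jmv}. They use maximal monotonicity and a formula for the range of a sum of monotone operators (see also \cite{bui}), and they quote \cite{pazy,bbr} for convergence. Recently, Baicev, Park, McInerney, and Stellato obtained certificates for an iteration closely related to \eqref{alg} \cite{bpms}. Their constraint sets are boxes, for which the sets of attainable residuals are closed. These approaches also describe the limit in terms of the problem data alone. Theorem~\ref{thm} does not require such a description, and our proof needs no information about a range.

\section{Conclusions}

We have given a self-contained proof of the infeasibility detection theorem for xPIPG. A telescoping sum shows that the iterate differences converge, and the optimality conditions for perturbed data turn their limit into certificates.

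Like the original theorem, the result is asymptotic and gives no rate. On the other hand, Steps~2 and~3 of Appendix~\ref{app:thm} do not use the update rule. They apply to any sequence that satisfies \eqref{kkt} and for which $(q^j,g^j)$ and $(z^j,w^j)/j$ converge.

\appendices

\section{Proof of Lemma~\ref{lem:limit}}\label{app:limit}

All norms and inner products in this appendix are weighted by $M$.

We first find the speed of the sequence. Taking $i=j+1$ in \eqref{avg} gives
\[
\norm{\delta^{j+1}}^2+\kappa\norm{\delta^{j+1}-\delta^j}^2\le\norm{\delta^j}^2.
\]
So $\norm{\delta^j}$ decreases to some $\ell\ge0$, and $\delta^{j+1}-\delta^j\to0$. For fixed $k$, it follows that $\zeta^{j+k}-\zeta^j-k\delta^j\to0$, and so $\norm{\zeta^{j+k}-\zeta^j}\to k\ell$ as $j\to\infty$. By \eqref{avg}, this last norm is nonincreasing in $j$. Hence
\[
k\ell\le\norm{\zeta^{k+1}-\zeta^1}\le\sum_{j=1}^k\norm{\delta^j},
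\]
which shows that $\norm{\zeta^k}/k\to\ell$. Consequently the vectors $v^k\coloneqq\frac{2}{k^2}\sum_{j=1}^k\zeta^j$ satisfy $\limsup\norm{v^k}\le\ell$, and a subsequence of them converges to some $\zetab$ with $\norm{\zetab}\le\ell$.

We next find the direction. Fix $i$ and put $c\coloneqq\norm{\zeta^i}^2-\norm{\zeta^{i+1}}^2$. Using \eqref{avg} and then expanding the squares,
\[
\norm{\zeta^{j+1}-\zeta^{i+1}}^2-\norm{\zeta^j-\zeta^{i+1}}^2
\le\norm{\zeta^j-\zeta^i}^2-\norm{\zeta^j-\zeta^{i+1}}^2
=2\ip{\delta^i}{\zeta^j}+c.
\]
Summing over $j=1,\ldots,k$ gives
\[
\norm{\zeta^{k+1}-\zeta^{i+1}}^2-\norm{\zeta^1-\zeta^{i+1}}^2\le k^2\ip{\delta^i}{v^k}+kc.
\]
Divide by $k^2$ and let $k\to\infty$ along the subsequence to obtain $\ell^2\le\ip{\delta^i}{\zetab}$. This holds for every $i$, so
\[
\norm{\delta^i-\zetab}^2=\norm{\delta^i}^2-2\ip{\delta^i}{\zetab}+\norm{\zetab}^2\le\norm{\delta^i}^2-\ell^2\to0.
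\]
Thus $\delta^j\to\zetab$, and averaging gives $\zeta^j/j\to\zetab$. \qed

\section{Proof of Lemma~\ref{lem:kkt}}\label{app:kkt}

The projections \eqref{alg:z} and \eqref{alg:w} give $z^{j+1}\in\D$, $w^{j+1}\in\K^\circ$, and, by \eqref{proj},
\begin{align*}
\tfrac1\alpha(\xi^j-z^{j+1})-P\xi^j-q-H^\top\eta^j&\in N_\D(z^{j+1}),\\
\tfrac1\beta(\eta^j-w^{j+1})+H(2z^{j+1}-\xi^j)-g&\in N_{\K^\circ}(w^{j+1}).
\end{align*}
These are the inclusions \eqref{kkt} at index $j+1$, because \eqref{data} says that
\begin{align*}
q^{j+1}&=q+(\tfrac1\alpha I-P)(z^{j+1}-\xi^j)-H^\top(w^{j+1}-\eta^j),\\
g^{j+1}&=g-H(z^{j+1}-\xi^j)+\tfrac1\beta(w^{j+1}-\eta^j).
\end{align*}

Now fix $i,j\ge1$. Write $\Delta z\coloneqq z^{i+1}-z^{j+1}$, and define $\Delta w$, $\Delta q$, $\Delta g$ likewise. Testing \eqref{kkt} at each of these two iterates against the other gives
\[
\ip{P\Delta z+\Delta q+H^\top\Delta w}{\Delta z}\le0,\qquad \ip{\Delta g-H\Delta z}{\Delta w}\le0.
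\]
In the sum the terms with $H$ cancel. Since $P\succeq0$, we get $\ip{\Delta q}{\Delta z}+\ip{\Delta g}{\Delta w}\le0$. By \eqref{data}, this means $\ip{b}{a+b/\rho}_M\le0$, where $a\coloneqq\zeta^i-\zeta^j$ and $b\coloneqq\delta^i-\delta^j$. Therefore
\[
\norm{a+b}_M^2+(\tfrac2\rho-1)\norm{b}_M^2=\norm{a}_M^2+2\ip{b}{a+b/\rho}_M\le\norm{a}_M^2,
\]
which is \eqref{avg}. \qed

\section{Proof of Theorem~\ref{thm}}\label{app:thm}

\emph{Step 1: limits.} By Lemmas~\ref{lem:limit} and~\ref{lem:kkt}, $\delta^j$ and $\zeta^j/j$ converge to a common limit $(\zb,\wb)$. Then \eqref{data} gives \eqref{limits}, as well as
\begin{equation}\label{bar}
(z^j,w^j)/j\to(\zb,\wb),\qquad (q^j,g^j)\to(\qb,\gb)\coloneqq(q,g)+\tfrac1\rho M(\zb,\wb).
\end{equation}
By \eqref{kkt}, the two distances in \eqref{resid} are at most $\norm{g^j-g}$ and $\norm{q^j-q}$. Both bounds tend to zero if $(\zb,\wb)=0$, which proves \eqref{resid}.

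\emph{Step 2: rescaling.} For any $z\in\D$, the points $(1-\frac1j)z+\frac1jz^j$ lie in $\D$ and converge to $z+\zb$. Hence $\zb\in\rec\D$. By \eqref{slack} and \eqref{kkt},
\begin{equation}\label{comp}
w^j\in\K^\circ,\qquad Hz^j-g^j\in\K,\qquad\ip{Hz^j-g^j}{w^j}=0.
\end{equation}
Dividing these relations by $j$, $j$, and $j^2$ and letting $j\to\infty$ gives
\[
\wb\in\K^\circ,\qquad H\zb\in\K,\qquad\ip{H\zb}{\wb}=0.
\]
Since $\ip{Hz^j}{w^j}=\ip{g^j}{w^j}$, the first inclusion in \eqref{kkt} reads
\begin{equation}\label{key}
\ip{Pz^j+q^j}{z^j-z}\le\ip{Hz-g^j}{w^j}\quad\text{for all }z\in\D.
\end{equation}
Fixing $z$ and dividing by $j^2$ gives $\ip{P\zb}{\zb}\le0$ in the limit. As $P\succeq0$, we conclude that $P\zb=0$.

\emph{Step 3: a chain of inequalities.} We claim that
\begin{equation}\label{chain}
0\le\ip{\qb}{\zb}\le\inf_{z\in\D}\ip{Hz-\gb}{\wb}\le0.
\end{equation}
\begin{itemize}
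\item For the first inequality, put $z=z^j+\zb$ in \eqref{key}. By $P\zb=0$ and \eqref{comp}, this gives $-\ip{q^j}{\zb}\le\ip{H\zb}{w^j}\le0$. Let $j\to\infty$.
\item For the second, fix $z\in\D$ in \eqref{key}, discard the nonnegative term $\ip{Pz^j}{z^j}$, and divide by $j$. Since $Pz^j/j\to P\zb=0$, the limit is $\ip{\qb}{\zb}\le\ip{Hz-\gb}{\wb}$.
\item For the third, use the points $z^j\in\D$. Since $Hz^j-g^j\in\K$ and $\wb\in\K^\circ$, we have $\ip{Hz^j-\gb}{\wb}\le\ip{g^j-\gb}{\wb}\to0$.
\end{itemize}

\emph{Step 4: the identities.} Both middle terms of \eqref{chain} are therefore zero. Substituting $\qb$ and $\gb$ from \eqref{bar}, and using $P\zb=0$ and $\ip{H\zb}{\wb}=0$, we obtain
\[
\ip{q}{\zb}+\tfrac1{\rho\alpha}\norm{\zb}^2=0,\qquad
\inf_{z\in\D}\ip{Hz-g}{\wb}-\tfrac1{\rho\beta}\norm{\wb}^2=0.
\]
The first identity completes \eqref{cert:d}. The second is \eqref{cert:p}, because $\wb\in\K^\circ$ and $0\in\K$ give $\sup_{y\in\K}\ip{y}{\wb}=0$. \qed

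\section*{Note on sources}

Both ideas in Appendix~\ref{app:limit} are classical. Comparing a displacement over $k$ steps with $k$ times a single step follows \cite{bbr,rs}. Telescoping squared distances against an average of the iterates comes from nonlinear ergodic theory \cite{baillon}, which Djafari Rouhani developed for nonexpansive sequences \cite{rouhani90}.

\end{document}
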